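# The Oracle Property of the Adaptive Group WLAD-LASSO with Leverage Outliers: Statistical and Computational Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive group WLAD-LASSO is intended for data with outliers in the x- and y-directions, yet its oracle property was stated only for clean data of fixed dimension. We let the dimension grow and let an adversary replace $m$ of the $n$ observations. We assume well-conditioned sub-Gaussian predictors, a minimum signal strength, mild bounds on the groups, and $s$ relevant coefficients with $s\log n=o(\sqrt n)$. With new weights computed in polynomial time, the estimator selects the correct groups and lies within $o_p(n^{-1/2})$ of the clean oracle fit when $m=o(\sqrt n/\{(s\log n)^{1/4}+\sqrt{\log n}\})$. More expensive weights allow $m=o(\sqrt{n/\log n})$.

Lower bounds are proved for Gaussian predictors, Laplace errors and $s=\lfloor n^\alpha\rfloor$, $0<\alpha<1/2$. Outside the second range, no estimator has the oracle normal limit for all contrasts. Under the bipartite planted clique conjecture, no polynomial-time estimator is even $\sqrt n$-consistent for all contrasts once $m$ exceeds the first range by a power of $n$.

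**Keywords:** Group LASSO, Leverage points, Oracle property, Planted clique

# Chapter 1. Introduction

A group selection method has the oracle property if it finds the relevant groups and estimates them as well as if they had been known. The dissertation [1] gives this property for the adaptive group LAD-LASSO and WLAD-LASSO (its Theorems 4.1–4.6). In those theorems the number of predictors is fixed and every observation follows the model. Contamination is studied there only numerically.

This paper asks how many arbitrary outliers the oracle property can survive. The answer depends on the computing time allowed.

## 1.1 Problem Description

The clean observations satisfy
$$y_i=\sum_{k=1}^K x_{ik}^T\beta_k+\varepsilon_i,\qquad i=1,\dots,n,\tag{1.1}$$
where group $k$ has $p_k$ predictors. The total number of predictors may exceed $n$. Let $A=\{k:\beta_k\ne0\}$ be nonempty, and let $s=\sum_{k\in A}p_k$.

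We observe pairs $(x_i^*,y_i^*)$ that equal $(x_i,y_i)$ outside a set $O$ with $|O|\le m$. Both $O$ and the replacement values may depend on $\beta$ and on the entire clean sample. The *oracle estimator* $\hat\beta^{or}$ is an unweighted, unpenalized LAD fit to the clean sample that uses only the groups in $A$.

### 1.1.1 Why New Weights Are Needed

The weights in [1] depend on each observation's robust distance from the center. In $s$ dimensions a clean point has length about $\sqrt s$. Hence $m$ outliers of that length can keep full weight while all pointing the same way, adding $m\sqrt s$ to the gradient of the loss. This is negligible against $\sqrt n$ only if $m=o(\sqrt{n/s})$. Such points can instead be detected through their inner products with one another.

## 1.2 Overview

Chapter 2 reviews earlier work. Chapter 3 presents the method and its properties. Chapter 4 gives the lower bounds, and Chapter 5 concludes. All proofs are in Appendix A.

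# Chapter 2. Literature Review

## 2.1 LASSO Based Methods

The methods of [1] combine the LAD-LASSO [2], the WLAD-LASSO [3] and the adaptive group LASSO [4]. Oracle properties for robust losses in growing dimension were obtained by Fan, Fan and Barut [5], Ciuperca [6] and Loh [7], for samples that follow the model. Avella-Medina and Ronchetti [8] study bounded-influence selection in shrinking contamination neighborhoods. Beyhum [9] obtains high-dimensional inference with outliers in the response.

## 2.2 Filtering Methods

Downweighting by eigenvector scores goes back to Diakonikolas et al. [10]. Pensia, Jog and Loh [11] filter the predictors before a robust regression and obtain error rates. Canonne et al. [12] use inner products between observations and between subsets in robust mean testing. Our weights draw on all three works.

The closest result is that of Chen, Ding, Majid and McKelvie [13], who recover the clean sample mean and the clean least squares fit from contaminated Gaussian data; see also [14]. For the mean, their polynomial-time error bound contains the term $(m/n)^{1/2}(s/n)^{1/4}$, which is $o(n^{-1/2})$ only when $m=o(\sqrt{n/s})$. Our polynomial-time range is larger by $s^{1/4}$, up to logarithms. Our result without a time limit is a counterpart, for group selection by LAD, of their inefficient bound.

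## 2.3 Lower Bounds

Hiding outliers along a random direction while matching moments is an idea of Diakonikolas, Kane and Stewart [15]. Brennan and Bresler [16] derive hardness of robust sparse estimation from variants of planted clique. The passage from a planted graph to a Gaussian matrix follows Ma and Wu [17].

A direct reduction does not work for the oracle property. The bias to be ruled out lies in one unknown direction and is far smaller than the total error $\sqrt{s/n}$, so one run of the estimator does not reveal it. We adapt the amplification idea of Nagda and Raghavendra [18], which removes the low-degree part of a function and then applies a noise operator. We combine it with the iterated matrix Khintchine inequality; see [19].

# Chapter 3. Adaptive Group WLAD-LASSO with Joint Leverage Weights

We use the criterion of [1],
$$Q_w(b)=\frac12\sum_{i=1}^n w_i\,|y_i^*-x_i^{*T}b|+n\sum_{k=1}^K\lambda_k\|b_k\|.\tag{3.1}$$
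Here $\|\cdot\|$ is the Euclidean or operator norm, and $\lambda_k=\infty$ forces $b_k=0$. Put
$$\omega_k^2=p_k+\log K,\qquad \rho_n^2=\frac1n\sum_{k\in A}\omega_k^2=\frac{s+|A|\log K}{n}.$$

## 3.1 Weights

Choose an integer $r\ge2$, possibly depending on $n$, and a large constant $C_0$. The procedure does not use $m$.

1. Set $w_i^\circ=1$ if $\|x_{ik}^*\|^2\le C_0(\omega_k^2+\log n)$ for every $k$, and $w_i^\circ=0$ otherwise. Minimize $Q_{w^\circ}$, and let $\hat A$ be the set of nonzero groups.

2. Let $z_i^*\in\mathbb R^{\hat s}$ be the part of $x_i^*$ belonging to $\hat A$. For a set $J$ of observations, let $\Gamma_J$ be the matrix $(z_i^{*T}z_{i'}^*)_{i,i'\in J}$ with its diagonal set to zero. Put
$$\theta_j=C_0\big(\sqrt{j\hat s\log n}+j\log n\big).$$
Give observation $i$ the budget $c_i=1$ if $\|z_i^*\|^2\le C_0(\hat s+\log n)$, and $c_i=0$ otherwise.

3. Look for a set $J$ of observations with positive budgets such that $2\le|J|\le r$ and $\|\Gamma_J\|>2\theta_{|J|}$. Take a unit eigenvector $e$ of $\Gamma_J$ whose eigenvalue has largest modulus. Subtract $he_i^2$ from $c_i$ for $i\in J$, with $h$ as large as nonnegative budgets allow. Repeat until no such $J$ remains.

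4. Set $w_i=I(c_i>0)$. Let $\hat\beta$ minimize $Q_w$ over vectors supported on $\hat A$.

Each repetition of Step 3 exhausts a budget, so there are at most $n$ of them, and $n^{O(r)}$ sets are examined. For $r=2$, Step 3 simply deletes both members of any surviving pair with a large inner product. This takes $O(n^2\hat s)$ operations, and the two fits are convex programs.

## 3.2 Tuning Parameter Selection

The $\lambda_k$ may depend on the data. They enter the theory through
$$a_n=\Big(\sum_{k\in A}\lambda_k^2\Big)^{1/2},\qquad b_n=\min_{k\notin A}\frac{\lambda_k}{(n\rho_n^2+p_k)^{1/2}},$$
where an empty minimum is $\infty$. In fixed dimension these have the same orders as the $a_n$ and $b_n$ of [1].

For an explicit choice, let $\tilde\beta$ minimize $Q_{w^\circ}$ with penalties $h_n\omega_k/\sqrt n$, and take
$$\lambda_k=(\nu_n/\|\tilde\beta_k\|)^{\log n}.\tag{3.2}$$
Proposition 3.4 gives conditions on $h_n$ and $\nu_n$.

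## 3.3 Theoretical Properties

We make the following assumptions.

- **(A1)** The errors are i.i.d., independent of the predictors, with median zero. Their density $f$ does not depend on $n$, is bounded, and is continuous and positive at zero.
- **(A2)** The $x_i$ are i.i.d. with mean zero. For a constant $L$ and all unit $v$, $E(v^Tx_i)^2\ge L^{-2}$ and $E\exp\{(v^Tx_i)^2/L^2\}\le2$. The constant $C_0$ is sufficiently large in terms of $L$.
- **(A3)** $s\log n=o(\sqrt n)$, $\max_k\omega_k^2\le n/\log^3n$, and $m^2\log n\le n$.
- **(A4)** $\rho_n\to0$ and $\beta_{\min}/\rho_n\to\infty$, where $\beta_{\min}=\min_{k\in A}\|\beta_k\|$.

Theorems 3.1–3.3 assume (A1)–(A4), $\sqrt n\,a_n\to_p0$ and $\sqrt n\,b_n\to_p\infty$. They hold for every sequence of contaminations and every choice of minimizers. Define
$$\Lambda_r=\sqrt{\log n}+\Big(\frac{s\log n}{r}\Big)^{1/4}.$$

**Theorem 3.1. (Estimation Consistency)** *With probability tending to one,*
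$$\|\hat\beta-\hat\beta^{or}\|\le C\Big(\frac{s\log n+m\Lambda_r}{n}+a_n\Big),\tag{3.3}$$
*where $C$ depends only on $f$, $L$ and $C_0$. Moreover, $\|\hat\beta-\beta\|=O_p(\sqrt{s/n})$.*

Thus each outlier costs at most a multiple of $\Lambda_r/n$. Examining larger sets of observations lowers this cost.

**Theorem 3.2. (Selection Consistency)** $P(\{k:\hat\beta_k\ne0\}=A)\to1$.

This holds throughout the range of (A3), whatever the value of $r$.

**Theorem 3.3. (Oracle Property)** *If $m\Lambda_r=o(\sqrt n)$, then $\sqrt n\,\|\hat\beta-\hat\beta^{or}\|\to_p0$. Suppose also that one of the following holds:*

1. *$s$ is bounded;*
2. *$f$ is Lipschitz and $s^3\log^4n=o(n)$;*
3. *$x_{iA}$ is Gaussian.*

*Then, with $\Sigma_A=\operatorname{cov}(x_{iA})$, every deterministic sequence of unit vectors $v\in\mathbb R^s$ satisfies*
$$\frac{2f(0)\sqrt n\;v^T(\hat\beta_A-\beta_A)}{(v^T\Sigma_A^{-1}v)^{1/2}}\to_dN(0,1).\tag{3.4}$$

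The limit is that of unweighted LAD on clean data, so the weights cost no efficiency. For $r=2$ and $s\ge\log n$, the condition is $m=o(\sqrt n/(s\log n)^{1/4})$. For $r\ge s$, it is $m=o(\sqrt{n/\log n})$.

**Proposition 3.4.** *Assume (A1)–(A4). Let $h_n\to\infty$, $h_n\rho_n\to0$, $h_n\rho_n=o(\nu_n)$ and $\nu_n=o(\beta_{\min})$. Then (3.2) satisfies $\sqrt n\,a_n\to_p0$ and $\sqrt n\,b_n\to_p\infty$.*

Such sequences $h_n$ and $\nu_n$ exist by (A4).

# Chapter 4. Limits on the Number of Outliers

## 4.1 Setup

The lower bounds hold even when there is nothing to select. Take one group of $s=\lfloor n^\alpha\rfloor$ predictors, where $0<\alpha<1/2$. Let $x_i\sim N(0,I_s)$ and $f(y)=e^{-|y|}/2$. Let $\|\beta-\beta_0\|\le1$ for a known $\beta_0$ of norm $2$. We call this the *benchmark model*. Chapter 3 applies to it with $\lambda_1=0$, and the fits are then linear programs.

An estimator $T$ is any $\mathbb R^s$-valued function of the observed data, possibly randomized. As in (3.4), one vector must serve for all contrasts. The results below do not concern procedures that are told the contrast in advance.

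## 4.2 Arbitrary Estimators

**Theorem 4.1. (Statistical Threshold)** *In the benchmark model, suppose $m^2\log n/n\not\to0$, and let $\sigma>0$. No estimator satisfies $\sqrt n\,v^T(T-\beta)\to_dN(0,\sigma^2)$ for all sequences of parameters, unit vectors and contaminations.*

Together with Theorem 3.3, this shows that the oracle limit is attainable in the benchmark model if and only if $m=o(\sqrt{n/\log n})$. The logarithm is necessary.

## 4.3 Polynomial-Time Estimators

We use the following form of the conjecture in [16, Conjecture 2.3]. As is customary in such reductions, real arithmetic and sampling from standard distributions have unit cost.

**Bipartite planted clique conjecture.** *Let $s$ and $n$ be polynomially related, $j=o(\sqrt n)$ and $\kappa=o(\sqrt s)$. Under the null hypothesis, an $n\times s$ matrix has independent uniform signs. Under the alternative, a uniformly chosen $j\times\kappa$ submatrix is reset to $+1$. No randomized polynomial-time test has error probabilities whose sum has upper limit less than one.*

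**Theorem 4.2. (Computational Threshold)** *Assume this conjecture. In the benchmark model, let $m\ge n^{1/2+\eta}s^{-1/4}$ for a fixed $\eta>0$. No polynomial-time estimator satisfies*
$$\sup P\big(\sqrt n\,|v^T(T-\beta)|>\log n\big)\to0,\tag{4.1}$$
*where the supremum is over parameters, unit vectors and contaminations.*

The oracle limit along all sequences implies (4.1). Under the conjecture, the pairwise weights are therefore optimal among polynomial-time methods, up to a factor $n^{o(1)}$ in $m$.

# Chapter 5. Conclusion

With weights that examine observations jointly, the adaptive group WLAD-LASSO keeps its oracle property in growing dimension under arbitrary replacement of predictors and responses. In the benchmark model the exact threshold is $\sqrt{n/\log n}$. The polynomial-time threshold is $n^{1/2+o(1)}s^{-1/4}$, with the lower bound conditional on the planted clique conjecture.

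The upper bounds require sub-Gaussian clean predictors, whereas [1] assumes only a finite, positive definite covariance. We do not treat $s$ of order $\sqrt n$ or larger, and we do not show that $\Lambda_r$ is optimal for intermediate $r$.

# Appendix A. Proofs of Theorems

Constants $c,C>0$ may change from line to line. "With high probability" means with probability tending to one. Write $z_i=x_{iA}$ and $\ell(b)=\sum_i|\varepsilon_i-z_i^Tb|$. Then $b^{or}=\hat\beta^{or}_A-\beta_A$ minimizes $\ell$.

## A.1 Preliminary Lemmas

Let $U$ be a $d$-dimensional subvector of $\sum_ie_ix_i$, where $e$ is fixed and $\|e\|\le1$. By (A2), for unit $v$ and $y>0$,
$$P(|v^TU|>C\sqrt y)\le2e^{-y},\qquad P\big(\|U\|>C(\sqrt d+\sqrt y)\big)\le2e^{-y}.\tag{A.1}$$
Here $C$ depends only on $L$. A union bound gives, for signs $\sigma_i$ independent of the predictors,
$$E\max_k\omega_k^{-1}\Big\|\sum_i\sigma_ix_{ik}\Big\|\le C\sqrt n.\tag{A.2}$$

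To treat $z_i$ together with the groups, put $x_{i0}=z_i$, $\omega_0^2=s$ and $H_0=s\log n$. For $k\ge1$, put $H_k=(s+p_k)\log n+\log K$.

**Lemma A.1.** *With high probability, the clean sample has the following properties for all $0\le k\le K$.*

*(a) For all sets $J$ and unit $v$,*
$$\sum_{i\in J}|v^Tx_{ik}|\le C\big(\omega_k\sqrt{|J|}+|J|\sqrt{\log n}\big).$$

*(b) Every clean observation passes the test in Step 1. When $\hat A=A$, it also passes the test in Step 2, and every clean set $J$ has $\|\Gamma_J\|\le\theta_{|J|}$.*

*(c) Let $B$ be any Boolean combination of at most six half-spaces in the variables $(\varepsilon,z,x_k)$. The number $N(B)$ of clean observations in $B$ satisfies*
$$|N(B)-nP(B)|\le C\big(\sqrt{nP(B)H_k}+H_k\big).$$

*Proof.* The supremum over $v$ in (a) equals the maximum over signs of $\|\sum_J\pm x_{ik}\|$. Apply (A.1) and a union bound over sets, signs and groups. The case $|J|=1$ gives the two length tests.

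For the last claim in (b), fix $J$ of size $j$ and a unit vector $e$. If $S$ is a uniformly random subset of $J$, then
$$e^T\Gamma_Je=4E_S\Big\langle\sum_{i\in S}e_iz_i,\sum_{i\in J\setminus S}e_iz_i\Big\rangle.$$
For fixed $S$ the two sums are independent. By (A.1), their inner product has modulus at most $C(\sqrt{sy}+y)$ except with probability $4e^{-y}$. Take $y=3j\log n$ and a union bound over $j$, $J$, $S$ and a $1/4$-net of at most $9^j$ vectors $e$.

For (c), we use the Vapnik–Chervonenkis relative deviation inequalities [20, Theorem 5.1]. For a class of VC dimension $V$, they give the stated bound, with $V\log n+\log(1/q)$ in place of $H_k$, except with probability $q$. Here $V\le Cs$ for $k=0$ and $V\le C(s+p_k)$ otherwise. Take $q=1/n$ and $q=1/(nK)$, respectively. ∎

We record two consequences. First, let $B_t\subset\{|v^Tx_k|>t\}$ be sets as in (c), with $v$ a unit vector. Then
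$$N(B_t)\le2nP(B_t)+\min\big(\lceil CH_k\rceil,\ \#\{i:|v^Tx_{ik}|>t\}\big).$$
The minimum integrates to the sum of the $\lceil CH_k\rceil$ largest values of $|v^Tx_{ik}|$. By (a), for any $t_0\ge0$,
$$\int_{t_0}^\infty N(B_t)\,dt\le2n\int_{t_0}^\infty P(B_t)\,dt+CH_k\sqrt{\log n}.\tag{A.3}$$
Second, (b) and $m^2\log n\le n$ give, for $k\ge1$,
$$\sum_{i\in O}\big(w_i^\circ\|x_{ik}^*\|+\|x_{ik}\|\big)\le C\sqrt n\,\omega_k.\tag{A.4}$$

**Lemma A.2.** *Suppose $\hat A=A$ and Lemma A.1(b) holds. Then at most $4m$ observations outside $O$ receive weight zero, and*
$$\sup_{\|v\|=1}\sum_{i\in O}w_i|v^Tz_i^*|\le C(s+m\Lambda_r).$$

*Proof.* Consider one repetition of Step 3, with eigenvalue $\mu$. Split $e=e_c+e_o$ into its coordinates outside and inside $O$. Multiplying $\Gamma_Je=\mu e$ by $e_c-e_o$ gives
$$\mu(\|e_c\|^2-\|e_o\|^2)=e_c^T\Gamma_Je_c-e_o^T\Gamma_Je_o.$$
Since $\theta_j$ increases with $j$, the right side has modulus at most $\frac12|\mu|\|e_c\|^2+|\mu|\|e_o\|^2$. Hence $\|e_c\|^2\le4\|e_o\|^2$. The outliers have total budget at most $m$, so the other observations lose at most $4m$ in total. This proves the first claim.

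Let $O'$ be the set of $m'$ outliers with weight one. If $m'\ge2$, put $j=\min(r,m')$. Every $j$-subset $J$ of $O'$ has $\|\Gamma_J\|\le2\theta_j$. For a unit vector $e$ on $O'$ and a uniformly chosen $J$,
$$\frac{j(j-1)}{m'(m'-1)}\,|e^T\Gamma_{O'}e|=|E_J\,e_J^T\Gamma_Je_J|\le2\theta_j\frac j{m'}.$$
Thus $\|\Gamma_{O'}\|\le4\theta_jm'/j\le C(s+m\Lambda_r^2)$. When $j=m'$, the last step uses $\sqrt{m's\log n}\le s+m\log n$. If $m'\le1$, the same bound is trivial.

Restoring the diagonal adds at most $C_0(s+\log n)$ to the norm. By Cauchy–Schwarz, the supremum in the lemma is at most $C\sqrt m\,(s+m\Lambda_r^2)^{1/2}\le C(s+m\Lambda_r)$. ∎

**Lemma A.3.** *We have $\|b^{or}\|=O_p(\sqrt{s/n})$. With high probability, the following also holds. If $\Phi$ is convex and $\Phi-\ell$ is $\Delta$-Lipschitz with $\Delta\le cn$, then $\Phi$ has a minimizer, and all its minimizers lie within $C(\Delta+s\log n)/n$ of $b^{or}$.*

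*Proof.* Let $\|b\|,\|d\|\le c_1$ for a small constant $c_1$, and let $g\in\partial\ell(b)$. Each observation contributes a nonnegative term to $\ell(b+d)-\ell(b)-g^Td$. The term is at least $2c_2\|d\|$ if
$$|z_i^Td|\ge2c_2\|d\|\quad\text{and}\quad0<(\varepsilon_i-z_i^Tb)\operatorname{sgn}(z_i^Td)\le c_2\|d\|.$$
For small $c_2$, the Paley–Zygmund inequality bounds the probability of the first condition away from zero. For small $c_1$, this remains true if we also require $z_i^Tb$ to lie well inside a neighborhood of zero on which $f\ge f(0)/2$. The two conditions therefore have joint probability at least $c\|d\|$. By Lemma A.1(c), uniformly in $b$, $d$ and $g$,
$$\ell(b+d)-\ell(b)-g^Td\ge cn\|d\|^2-Cs\log n\,\|d\|.\tag{A.5}$$

Take $b=0$, where $\|g\|=\|\sum_iz_i\operatorname{sgn}\varepsilon_i\|=O_p(\sqrt{ns})$. Convexity gives the first claim. Next take $b=b^{or}$ and $g=0$. Then $\Phi(b^{or}+d)>\Phi(b^{or})$ whenever $\|d\|=C(\Delta+s\log n)/n$. Convexity gives the second claim. ∎

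## A.2 Proof of Theorems 3.1 and 3.2

**The first fit.** Restrict $2Q_{w^\circ}$ to vectors $(\beta_A+b,0)$. By (A.4), its difference from $\ell(b)$ is Lipschitz with constant $Cn\rho_n+2na_n$. By Lemma A.3, the restricted minimizers $\bar b$ satisfy $\|\bar b\|=O_p(\rho_n)$.

Choose subgradients $u_i\in[-1,1]$ of the absolute value at the residuals that certify the optimality of $\bar b$. For $k\notin A$, put $g_k=\sum_iw_i^\circ u_ix_{ik}^*$. If $i\notin O$ and $|\varepsilon_i|>|z_i^T\bar b|$, then $u_i=\operatorname{sgn}\varepsilon_i$. Using (A.4),
$$\|g_k\|\le\Big\|\sum_ix_{ik}\operatorname{sgn}\varepsilon_i\Big\|+C\sqrt n\,\omega_k+2\sup_{\|v\|=1}\sum_i|v^Tx_{ik}|\,I(|\varepsilon_i|\le|z_i^T\bar b|).$$
Since $f$ is bounded, (A.3) bounds the last term by $Cn\|\bar b\|+CH_k\sqrt{\log n}$. By (A3), $H_k\sqrt{\log n}\le C\{n(s+\omega_k^2)\}^{1/2}$. Together with (A.2), this yields
$$\max_{k\notin A}\frac{\|g_k\|}{\sqrt n\,(n\rho_n^2+p_k)^{1/2}}=O_p(1).$$

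As $\sqrt n\,b_n\to_p\infty$, with high probability $\|g_k\|<2n\lambda_k$ for all $k\notin A$. For any full vector $b'$, the subgradient inequality gives
$$Q_{w^\circ}(b')\ge Q_{w^\circ}(\beta_A+\bar b,0)+\sum_{k\notin A}\big(n\lambda_k-\tfrac12\|g_k\|\big)\|b_k'\|.$$
Every global minimizer therefore vanishes outside $A$ and is a restricted minimizer. By (A4), all its groups in $A$ are nonzero. Hence $\hat A=A$ with high probability.

**The second fit.** On this event, $2Q_w(\beta_A+b,0)-\ell(b)$ consists of the retained outliers' losses and the penalty, minus at most $5m$ clean losses. By Lemmas A.2 and A.1(a), it is Lipschitz with constant
$$C(s+m\Lambda_r)+2na_n=o_p(n).$$
Lemma A.3 gives (3.3). By (A3), $m\Lambda_r\le C\sqrt n\,s^{1/4}$, so $\|\hat\beta-\beta\|=O_p(\sqrt{s/n})$. By (A4), no group of $A$ is set to zero. ∎

## A.3 Proof of Theorem 3.3

The first assertion follows from (3.3). It remains to prove (3.4) for the clean fit. Cases 1 and 2 are of a classical type [21]; we include an argument covering all three cases.

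Let $F$ be the error distribution function, and set $\operatorname{sgn}0=-1$. Optimality gives $\sum_iu_iz_i=0$, where $u_i=\operatorname{sgn}(\varepsilon_i-z_i^Tb^{or})$ except at zero residuals. By (A.3), those exceptions contribute at most $CH_0\sqrt{\log n}$ in norm. Also,
$$\operatorname{sgn}\varepsilon-\operatorname{sgn}(\varepsilon-z^Tb)=2I(0<\varepsilon\le z^Tb)-2I(z^Tb<\varepsilon\le0),$$
and both events have probability at most $C\|b\|$.

For unit $v$, write $v^Tz=\int_0^\infty\{I(v^Tz>t)-I(v^Tz<-t)\}\,dt$. Use Lemma A.1(c) for $t\le C\sqrt{\log n}$, and use (A.3) and (A2) for larger $t$. Since $\|b^{or}\|=O_p(\sqrt{s/n})$,
$$\Big\|\sum_iz_i\operatorname{sgn}\varepsilon_i-nE\big[z\{2F(z^Tb)-1\}\big]_{b=b^{or}}\Big\|=O_p(n^{1/4}s^{3/4}\log n).$$
By (A1) and (A2), the expectation is $2f(0)\Sigma_Ab+o(\|b\|)$, uniformly in the dimension. The error is $O(\|b\|^2)$ if $f$ is Lipschitz. Therefore
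$$b^{or}=\frac{\Sigma_A^{-1}}{2f(0)n}\sum_iz_i\operatorname{sgn}\varepsilon_i+R_n,\qquad\|R_n\|=o_p(\sqrt{s/n}).\tag{A.6}$$
In cases 1 and 2, the same bounds give $\|R_n\|=o_p(n^{-1/2})$, and Lyapunov's theorem applies.

In case 3, passing to subsequences, we may assume $s\to\infty$. After a linear change of variables, we may assume $\Sigma_A=I$. Lemma A.3 with $\Delta=0$ shows that all minimizers of $\ell$ are within $o_p(n^{-1/2})$ of each other, so take the one of least norm. Its law is rotation invariant, and (A.6) gives $2f(0)\sqrt{n/s}\,\|b^{or}\|\to_p1$. A coordinate of a uniform unit vector, multiplied by $\sqrt s$, tends to $N(0,1)$. This proves (3.4). ∎

## A.4 Proof of Proposition 3.4

Write $h=h_n$, $\rho=\rho_n$ and $\Omega(d)=\sum_{k\ge1}\omega_k\|d_k\|$. Consider the clean loss increment $\sum_i(|\varepsilon_i-x_i^Td|-|\varepsilon_i|)$.

By (A1) and Paley–Zygmund, its mean is at least $cn\min(\|d\|^2,\|d\|)$. By symmetrization, contraction and (A.2), its deviation from the mean is $O_p(\sqrt nR)$ uniformly on $\{\Omega(d)\le R\}$. By (A.4), contamination changes it by at most $C\sqrt nR$ there. Finally,
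$$\Omega(\beta+d)-\Omega(\beta)\ge\Omega(d)-2\sqrt n\rho\|d\|.$$
Since $h\to\infty$, with high probability the increment of $2Q_{w^\circ}$ on this set is at least
$$cn\min(\|d\|^2,\|d\|)-4hn\rho\|d\|+2h\sqrt n\,\Omega(d)-h\sqrt nR.$$

The first two terms sum to at least $-4h^2n\rho^2/c$. With $R=5h\sqrt n\rho^2/c$, the increment is positive on $\{\Omega(d)=R\}$. By convexity $\Omega(\tilde\beta-\beta)<R$, and the same display then gives $\|\tilde\beta-\beta\|\le Ch\rho$.

With high probability, (3.2) therefore gives $\lambda_k\le n^{-2}$ for all $k\in A$ and $\lambda_k\ge n^2$ for all $k\notin A$. Both conditions follow. ∎

## A.5 A Family of Contaminated Samples

Let $J$ be a set of $j\le m$ rows, let $v\in\mathbb R^s$ be a unit vector, and let $t>0$. With $G$ an $n\times s$ standard Gaussian matrix, put
$$\delta=\frac{tj}n,\qquad u=t\,\mathbf 1_J-\delta\,\mathbf 1,\qquad Z=uv^T+G.\tag{A.7}$$
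From any matrix $Z$ with rows $Z_i$, form a regression sample by drawing independent Laplace variables $\xi_i$ and setting
$$x_i^*=\operatorname{sgn}(\xi_i)Z_i,\qquad y_i^*=x_i^{*T}\beta_0+\xi_i.\tag{A.8}$$
Apply $T$ to this sample, and let $e(Z)$ be the unit vector in the direction of $T-\beta_0$. If $T=\beta_0$, use any fixed unit vector.

**Lemma A.4.** *Under (A.7) with $\delta\le1$, the sample (A.8) is within $C(n\delta^3)^{1/2}$ in total variation of a benchmark sample with $\beta=\beta_0-\delta v$ and at most $j$ replaced observations.*

*Proof.* Use the coordinates $(x,\xi)$, where $\xi=y-x^T\beta_0$. First omit the term $t\mathbf 1_J$ from $u$. Relative to $N(0,I)\otimes$ Laplace, an observation from (A.8) then has log density $-\delta v^Tx\operatorname{sgn}\xi-\delta^2/2$. A clean benchmark observation has log density $|\xi|-|\xi+\delta v^Tx|$.

Both are at most $\delta|v^Tx|$, and they differ by at most
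$$2\delta|v^Tx|\,I(|\xi|\le\delta|v^Tx|)+\delta^2/2.$$
The squared Hellinger distance is thus $O(\delta^3)$ per observation. Now replace $x_i$ by $x_i+t\operatorname{sgn}(\xi_i)v$ for $i\in J$ in both samples, keeping $\xi_i$ fixed. This cannot increase the total variation distance. ∎

For a matrix $B$, let $\mathcal L_d(B;G)$ be the degree-$d$ Hermite component of the likelihood ratio $\exp(\langle B,G\rangle-\|B\|_F^2/2)$. It satisfies $E\mathcal L_d(B;G)\mathcal L_d(B';G)=\langle B,B'\rangle^d/d!$. With $J$ and $v$ independent and uniform, define
$$M_d(G)=E_{J,v}\big[vv^T\mathcal L_d(uv^T;G)\big].$$
Primes denote independent copies. Put $X=|J\cap J'|$ and $\mu=j^2/n$, so that $\langle u,u'\rangle=t^2(X-\mu)$. Since $P(X\ge h)\le\mu^h/h!$, for $\mu\le1$ and fixed $l\ge1$ we have
$$E|X-\mu|^l\le C_l\,\mu.\qquad\text{Also,}\qquad E|\langle v,v'\rangle|^l\le C_l\,s^{-l/2}.\tag{A.9}$$

**Lemma A.5.** *Suppose $j^2\le n$, $t^2\le\sqrt s$ and*
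$$\gamma_n:=t\delta+n\delta^2t^2/\sqrt s\le n^{-c}.$$
*Then $M_0=I/s$, and $E\|M_d(G)\|=o(1/s)$ for each fixed $d\ge1$.*

*Proof.* For a bounded random vector $Y$,
$$\|EYY^T\|\le\sup_yE|\langle y,Y\rangle|,\tag{A.10}$$
with $y$ ranging over the support. Indeed, if $e$ is a top eigenvector with eigenvalue $\lambda$, then $\lambda\langle y,e\rangle=E\langle y,Y\rangle\langle Y,e\rangle$. Take absolute values and the supremum over $y$.

Let $Y_l=u^{\otimes l}\otimes v^{\otimes(l+1)}$ and $\sigma_l^2=\|EY_lY_l^T\|$. This norm factors over $u$ and $v$, and $\sigma_0^2=1/s$. The matrix $Euu^T$ is a multiple of the centering projection with trace at most $t^2j$. Hence $\sigma_1^2\le2t\delta/s$. For $l\ge2$, (A.9) and (A.10) give
$$\sigma_l^2\le C_l\,t^{2l}\frac{j^2}n\,s^{-(l+1)/2}=C_l\frac{n\delta^2}s\Big(\frac{t^2}{\sqrt s}\Big)^{l-1}\le\frac{C_l\gamma_n}s.$$
By Cauchy–Schwarz, for $d\ge1$ and $0\le l\le d$,
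$$\|EY_lY_{d-l}^T\|\le\sigma_l\sigma_{d-l}\le C_d\sqrt{\gamma_n}/s.\tag{A.11}$$

Let $G_1,\dots,G_d$ be independent standard Gaussian matrices with $G=d^{-1/2}\sum_qG_q$. Then
$$E\Big[\prod_{q=1}^d\langle B,G_q\rangle\,\Big|\,G\Big]=d!\,d^{-d/2}\mathcal L_d(B;G),$$
as one checks by integrating both sides against exponentials of $G$. By Jensen's inequality,
$$E\|M_d\|\le C_d\,E\Big\|E_{J,v}\Big[vv^T\prod_q\langle uv^T,G_q\rangle\Big]\Big\|.$$

For $d_1\times d_2$ matrices $B_i$ and independent standard normal $g_i$, the bound in [22, Theorem 4.1.1] is
$$E\Big\|\sum_ig_iB_i\Big\|\le\sqrt{2\log(d_1+d_2)}\,\max\big(\|[B_1\ B_2\ \cdots]\|,\ \|[B_1^T\ B_2^T\ \cdots]\|\big).$$
Apply it successively to $G_1,\dots,G_d$, bounding each maximum by a sum. Each application moves one factor $u\otimes v$ into the row index or the column index. Up to reordering, the $2^d$ final matrices are those in (A.11), and all dimensions are polynomial in $n$. Hence
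$$E\|M_d\|\le C_d(\log n)^{d/2}\sqrt{\gamma_n}/s=o(1/s).\qquad∎$$

## A.6 Proof of Theorem 4.1

Pass to a subsequence on which $j=\lfloor c\sqrt{n/\log n}\rfloor\le m$, and take $t^2=\frac14\log s$. Then $\sqrt n\,\delta\to\delta_0$ for some $\delta_0>0$, and Lemmas A.4 and A.5 apply. Draw $J$ and $v$ uniformly in (A.7).

**No estimator is aligned with $v$.** Put $q=\langle v,v'\rangle$ and $y=t^2(X-\mu)q$. Hoeffding's comparison of sampling with and without replacement [23, Theorem 4] gives
$$Ee^{\lambda(X-\mu)}\le\exp\{\mu(e^\lambda-1-\lambda)\}\le\exp(\lambda^2e^{|\lambda|}/2).$$
Take $\lambda=\pm2t^2q$. Since $\sqrt s\,q$ is sub-Gaussian and $t^4/\sqrt s\to0$,
$$Ee^{2|y|}\le2E\exp(2t^4\sqrt s\,q^2)=O(1).$$
By orthogonality, Cauchy–Schwarz and (A.9),
$$E\Big\|\sum_{d\ge3}M_d\Big\|_F^2=E\Big[q^2\sum_{d\ge3}\frac{y^d}{d!}\Big]\le E\big[q^2|y|^3e^{|y|}\big]\le Ct^6s^{-5/2}=o(s^{-2}).$$
A change of measure and Lemma A.5 now give
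$$E\{v^Te(Z)\}^2=E\Big[e(G)^T\sum_{d\ge0}M_d(G)\,e(G)\Big]\le\frac{1+o(1)}s.\tag{A.12}$$

**The normal limit forces alignment.** Suppose $T$ has the stated limit. Convergence along all sequences is uniform convergence, so it persists under mixing. By Lemma A.4, it holds for (A.8) with $\beta=\beta_0-\delta v$.

Put $R=\sqrt{n/s}\,\|T-\beta\|$ and use an independent uniform contrast $v'$. Then $\sqrt n\,v'^T(T-\beta)$ has the law of $RN_s$, where $N_s$ is independent of $R$ and tends to $N(0,1)$ in total variation. Comparing characteristic functions gives $Ee^{-\lambda^2R^2/2}\to e^{-\lambda^2\sigma^2/2}$ for all $\lambda$. Hence $R\to_p\sigma$.

The contrast $v$ gives $\sqrt n\,v^T(T-\beta_0)\to_dN(-\delta_0,\sigma^2)$. Since $\delta=o(\sqrt{s/n})$, it follows that
$$\sqrt s\,v^Te(Z)\to_dN(-\delta_0/\sigma,1).$$
Fatou's lemma yields $\liminf sE\{v^Te(Z)\}^2\ge1+\delta_0^2/\sigma^2$, contradicting (A.12). ∎

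## A.7 Proof of Theorem 4.2

Suppose a polynomial-time $T$ satisfies (4.1). Fix $0<\zeta\le\min(\eta/3,\alpha/20)$, and set
$$j=\lfloor n^{1/2+3\zeta}s^{-1/4}\rfloor,\qquad\kappa=\lfloor\sqrt s\,n^{-2\zeta}\rfloor,\qquad t=n^{-\zeta}\sqrt\kappa.$$
Then $j\le m$, $j=o(\sqrt n)$ and $\kappa=o(\sqrt s)$. Also $\sqrt n\,\delta\asymp n^\zeta$ and $t^2/\sqrt s\asymp n^{-4\zeta}$. Thus $n\delta^3\to0$, and Lemma A.5 applies. We construct a test for a planted $j\times\kappa$ clique.

**Step 1: A Gaussian matrix.** Let $\vartheta=1/\log n$. Define $g(x)=e^{\vartheta x-\vartheta^2/2}-1$ for $|x|\le\frac12\log n$, and $g(x)=0$ elsewhere. For large $n$, $|g|<1$.

Replace each sign $\sigma$ by a draw from the density proportional to $\varphi(1+\sigma g)$, where $\varphi$ is the standard normal density. This is done by rejection sampling. A uniform sign becomes $N(0,1)$ and a planted sign becomes $N(\vartheta,1)$, with total variation error smaller than any power of $n$. We ignore this error below.

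Center each column, and add to it an independent $N(0,1/n)$ multiple of $\mathbf 1$. Under the null, the resulting matrix $Z^\circ$ is standard Gaussian. Under the alternative it has the form (A.7), with $t^\circ=\sqrt\kappa/\log n$ in place of $t$ and with $v$ the normalized indicator of the planted columns.

**Step 2: The statistic.** For a uniform row permutation $\pi$ and a uniform orthogonal matrix $R$, define
$$\Psi(Z)=E\big[R\,e(\pi ZR)\,e(\pi ZR)^TR^T\,\big|\,Z\big].$$
This matrix is positive semidefinite with trace one. It is equivariant: $\Psi(\pi ZR)=R^T\Psi(Z)R$ for all fixed $\pi$ and $R$.

Let $D=\lceil1/\zeta\rceil$, and let $\Psi_D$ be the part of the Hermite expansion of $\Psi$ of degree at most $D$. Let $\tau=t/t^\circ=n^{-\zeta}\log n$, and define the noise operator by
$$\mathcal U\Psi(Z)=E\big[\Psi(\tau Z+\sqrt{1-\tau^2}\,G')\,\big|\,Z\big].$$
It multiplies the degree-$d$ Hermite component by $\tau^d$. Both operations preserve equivariance. Our statistic is
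$$S=\|\mathcal U\Psi(Z^\circ)-\mathcal U\Psi_D(Z^\circ)\|_F.$$

The first matrix is the mean of a bounded random matrix obtained from one call to $T$. The second involves at most $(ns+1)^D$ coefficients in the orthonormal Hermite basis. Each coefficient has an unbiased one-call estimate with second moment at most one. With high probability, the basis polynomials at $Z^\circ$ are polynomially bounded.

Thus polynomially many calls approximate $S$ within $1/(2s)$ with high probability. We reject the null when the approximation exceeds $2/s$.

**Step 3: The null hypothesis.** Since $\|\Psi\|_F\le1$, we have $ES^2\le\tau^{2D+2}=o(s^{-2})$. The rejection probability tends to zero.

**Step 4: The alternative.** Fix the planted $J$ and $v$, and put
$$W=v^T\mathcal U\Psi(Z^\circ)v,\qquad V=v^T\mathcal U\Psi_D(Z^\circ)v.$$
Then $S\ge W-V$. The matrix $Z=\tau Z^\circ+\sqrt{1-\tau^2}\,G'$ has the law (A.7) with strength $t$.

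By (4.1) and Lemma A.4, with high probability and uniformly in $J$ and $v$, the estimator applied to (A.8) satisfies
$$|v^T(T-\beta)|\le\frac{\log n}{\sqrt n},\qquad\|T-\beta\|\le\frac{2\sqrt s\log n}{\sqrt n}.$$
For the second bound, apply (4.1) to an independent uniform $v'$. For every $x\ne0$, $P(|v'^Tx|>\|x\|/(2\sqrt s))\ge c$.

Since $\beta=\beta_0-\delta v$ and $\delta\le\sqrt{s/n}$, these bounds imply
$$\{v^Te(Z)\}^2\ge\frac{cn^{2\zeta}}{s\log^2n}\ge\frac{2n^\zeta}s.$$
By uniformity, the same holds after permutation and rotation. Now $W$ is the conditional mean, given $Z^\circ$, of this nonnegative square. Markov's inequality, applied to the conditional probability of failure, gives
$$P(W\ge n^\zeta/s)\to1.\tag{A.13}$$

Next, $EV=E\,v^T\Psi_D(uv^T+G)v$. By equivariance this does not depend on $J$ or $v$, so we may average over both. Since $\Psi$ is positive semidefinite with trace one, Lemma A.5 gives
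$$EV=\sum_{d\le D}E\langle\Psi(G),M_d(G)\rangle\le\sum_{d\le D}E\|M_d(G)\|\le\frac{1+o(1)}s.$$

The variable $Y=V-EV$ is a centered polynomial of degree at most $D$ in independent Gaussian variables. Gaussian hypercontractivity [24] states that $\|Y\|_{L^4}\le3^{D/2}\|Y\|_{L^2}$. Hölder's inequality then gives $E|Y|\ge3^{-D}\|Y\|_{L^2}$. On the other hand,
$$\tfrac12E|Y|=E\max(-Y,0)\le\|Y\|_{L^2}\,P(Y<0)^{1/2}.$$
Hence $P(V\le EV)\ge9^{-D}/4$, which also holds if $Y=0$.

Combining this with (A.13), we have $S\ge3/s$ with probability at least $9^{-D}/4-o(1)$. The two error probabilities of the test sum to at most $1-9^{-D}/4+o(1)$, contradicting the conjecture. ∎
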